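# A hierarchy of polynomial-time approximations for epistemic synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and van der Meyden reduce epistemic synthesis to model checking in an approximation of the system under construction. Of nine approximation schemes, they show three to be coNP-hard and single out two as the best of those in PTIME. This paper strengthens both halves of that classification in the same setting: a fixed specification with positive CTLK knowledge conditions, observational knowledge, and an explicitly listed environment. We construct an infinite chain of PTIME schemes of strictly increasing precision above both of the selected schemes. Level $k$ costs time $2^{O(k^d)}$ times a polynomial, where $d$ is a nesting rank of the specification. It is as precise as any scheme can be when no path of the environment visits more than $k$ distinct states. With $n$ states, this guarantee is therefore available in PTIME for $k=O((\log n)^{1/d})$. Under the Exponential Time Hypothesis, no PTIME scheme provides it for all specifications of rank $d$ with $k=\omega((\log n)^{1/d})$. We also determine the complexity of the three hard schemes. Two are coNP-complete. The third is in PTIME at rank 1, while from rank 2 on it is PSPACE-complete for one agent and $\Pi^1_1$-complete for two or more.

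## 1 Introduction

A *knowledge-based program* [6] tells an agent what to do in terms of what it knows. To run the program, one must replace each knowledge test by a test on the agent's local state. This is hard, because what the agent knows depends on the very replacement being sought. Sound local proposition specifications [5] ask only for local tests that imply the knowledge conditions. An implementation then always exists, and the problem is to find one whose tests succeed often.

Huang and van der Meyden [9] approach this problem by fixing the tests in stages. At each stage, a knowledge condition is evaluated in a system that over-approximates all completions of the current partial implementation. The best possible such system is the union of the completions, denoted $\mathcal I_{ii,ir,sc}$. We call an approximation *exact* when it gives the same answers as this union.

Theorems 4 and 5 of [9] classify nine approximation schemes, for a fixed specification whose conditions lie in the positive fragment $\mathrm{CTLK}^+$ and an explicitly listed environment. The schemes $\mathcal I_{ii,ir,sc}$, $\mathcal I_{pi,ir,sc}$ and $\mathcal I_{ii,pr,sc}$ are coNP-hard. The other six are in PTIME, and $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$ are maximal among them. This leaves open how much precision is attainable in PTIME outside the list, and how hard the three hard schemes are. We address both questions in the same setting.

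First, we define schemes $\mathcal I^k$, for $k\geq 1$, in which the agents commit to a completion and may exchange it only at certain checkpoints. For $k\ge2$, each is strictly more precise than both $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$, and precision increases strictly along $\mathcal I^1,\mathcal I^2,\mathcal I^4,\dots$. Define the *span* of an environment to be the largest number of distinct states on a path from an initial state. Then $\mathcal I^k$ is exact on environments of span at most $k$ (Theorem 1).

The cost is governed by a syntactic *rank* $d\geq1$ of the specification. Model checking in $\mathcal I^k$ takes time $2^{O(k^d)}$ times a polynomial whose degree is independent of $k$ (Theorem 2). So, for environments with $n$ states, exactness up to span $O((\log n)^{1/d})$ is attainable in PTIME. Under the Exponential Time Hypothesis (ETH), this order of growth is optimal in the worst case among *all* approximation schemes (Theorem 3).

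Second, we replace the three coNP lower bounds by the following classification (Theorem 4).

| Scheme | Rank 1 | Rank $\geq2$, one agent | Rank $\geq 2$, two or more agents |
|---|---|---|---|
| $\mathcal I_{ii,ir,sc}$, $\mathcal I_{pi,ir,sc}$ | coNP-complete | coNP-complete | coNP-complete |
| $\mathcal I_{ii,pr,sc}$ | in PTIME | PSPACE-complete | $\Pi^1_1$-complete |

Thus $\mathcal I_{ii,pr,sc}$ is undecidable in general, yet tractable on a class that includes the robot and picnic specifications of [9].

Section 2 recalls the framework, and Section 3 introduces the new schemes. Section 4 describes witnesses for the failure of a knowledge condition. These are used to analyze the new schemes in Section 5 and the hard schemes in Section 6. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Specifications and Approximation Schemes

An *environment* $\mathcal E$ for a finite set of agents consists of:

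- a finite set $S$ of states, some of them initial, labelled with atomic propositions;
- a finite set of actions and an observation function $O_i$ on $S$ for each agent $i$;
- a transition relation labelled by joint actions.

Every joint action has a successor at every state. Every agent has an action **skip**, and the joint **skip** leaves the state unchanged. A boolean formula is *local* to $i$ if its propositions depend only on $O_i$, and each observation is assumed definable by a local formula. We write $n=|S|$, and $|\mathcal E|$ for the length of an explicit listing of $\mathcal E$.

The language $\mathrm{CTLK}^+$ is generated from literals, including **true** and **false**, by
$$\phi\wedge\psi,\quad \phi\vee\psi,\quad AX\phi,\quad A(\phi\,U\psi),\quad A(\phi\,R\psi),\quad K_i\phi .$$
Here $R$ is the dual of $U$, $AF\phi=A(\mathbf{true}\,U\phi)$ and $AG\phi=A(\mathbf{false}\,R\phi)$. Knowledge is observational. We write $\mathcal I,o\models K_i\phi$ when $\phi$ holds at every point of the system $\mathcal I$ at which $i$ observes $o$.

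A *protocol template* for agent $i$ has the form
$$P_i=\mathbf{do}\ \ g_1\to a_1\ [\,]\ \cdots\ [\,]\ g_r\to a_r\ \ \mathbf{od}.$$
The guards are boolean combinations of local propositions and *template variables* from a set $V_i$. An action is enabled if its guard holds, and **skip** is enabled if no guard holds. The sets $V_i$ are disjoint, with union $V$. For a valuation $v\in\{0,1\}^V$, let $\mathit{post}(s,v)$ be the nonempty set of successors of $s$ under the joint actions enabled at $s$ by $v$.

A *specification* consists of templates $P=\{P_i\}$ and a formula $\kappa(x)=K_i\phi\in\mathrm{CTLK}^+$ for each $x\in V_i$. A *substitution* $\theta$ assigns to some of the variables a formula local to their agent. A total $\theta$ gives a concrete protocol, whose runs from the initial states form the system $\mathcal I(\mathcal E,P\theta)$. It is an *implementation* if $\theta(x)\Rightarrow\kappa(x)$ holds throughout this system for every $x$.

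An *approximation scheme* assigns a system to each specification, environment and substitution $\theta$. Extending $\theta$ must not enlarge the system, and for total $\theta$ the system must be isomorphic to $\mathcal I(\mathcal E,P\theta)$. A *query* asks whether the system satisfies $\kappa(x)$ at an observation $o$. Given any scheme and an ordering of $V$, the procedure of [9, Section 4] constructs an implementation using at most $|V|n$ queries.

All complexity statements below concern *environment complexity*, in which the specification is fixed. Our upper bounds allow $o$ and the truth table of $\theta$ to be part of the input. Our lower bounds use a fixed $o$ and the empty $\theta$. A scheme is complete for a complexity class, on a family of specifications, if every member has its query problem in the class and some member has a hard query problem.

### Strategies

A *history* is a nonempty finite path of $\mathcal E$ from an initial state. A *strategy* $\sigma$ maps histories to valuations. It *agrees with* $\theta$ if $\sigma(h)(x)$ is the value of $\theta(x)$ at $\mathit{last}(h)$ whenever $\theta(x)$ is defined. From an initial state $s_0$ it generates a tree $T(\sigma,s_0)$ of histories, in which the children of $h$ are the histories $ht$ with $t\in\mathit{post}(\mathit{last}(h),\sigma(h))$.

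A set $\Sigma$ of strategies yields the system $\mathcal I(\Sigma)$ consisting of all their trees, with the strategy recorded in the global state. Thus temporal operators range over one tree, and knowledge operators range over all the trees.

A *memory definition* is a family of functions $\mu_i$ on histories. Let $\Sigma(\mu,\theta)$ be the set of strategies that agree with $\theta$ and for which the restriction of $\sigma(h)$ to $V_i$ depends only on $\mu_i(h)$. If each $\mu_i(h)$ determines $O_i(\mathit{last}(h))$, then $\theta\mapsto\mathcal I(\Sigma(\mu,\theta))$ is an approximation scheme. Indeed, extending $\theta$ only removes strategies, and a total $\theta$ leaves exactly one. The four substitution consistent schemes of [9] arise as follows.

| Scheme | $\mu_i(s_0\dots s_m)$ |
|---|---|
| $\mathcal I_{pi,pr,sc}$ | $s_0\dots s_m$ |
| $\mathcal I_{pi,ir,sc}$ | $s_m$ |
| $\mathcal I_{ii,pr,sc}$ | $O_i(s_0)\dots O_i(s_m)$ |
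| $\mathcal I_{ii,ir,sc}$ | $O_i(s_m)$ |

The scheme $\mathcal I^\top$ has one tree for each initial state. In it, the successors of $s$ are the members of all the sets $\mathit{post}(s,v)$ with $v$ agreeing with $\theta$ at $s$.

*Remark.* In [9], a strategy is identified with its successor sets, and dependence on memory and substitution consistency are imposed separately. Here the valuation itself depends on the memory. For the $pi$ schemes the two formulations give the same trees. For the $ii$ schemes, ours is the reading under which $\mathcal I_{ii,ir,sc}$ is the union of the completions, as [9] describes it, and our results refer to this reading. The lower bounds of Theorem 4 hold under either reading. To see this for the $ii$ schemes, let every joint action other than the joint **skip** record itself in the state and flip a parity bit, both unobserved. Successor sets then determine actions.

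### Precision

Write $\mathcal J\sqsubseteq\mathcal J'$ if every query that holds in the scheme $\mathcal J$ also holds in $\mathcal J'$. Write $\mathcal J\sqsubset\mathcal J'$ if, in addition, the converse fails. The following is a variant of [9, Lemma 1].

**Lemma 1.** *If every tree of a system $\mathcal I'$ is contained in a tree of $\mathcal I$, then $\mathcal I,o\models K_i\phi$ implies $\mathcal I',o\models K_i\phi$ for all $\phi\in\mathrm{CTLK}^+$.*

*Proof.* We show by induction on formulas that, for trees $T'\subseteq T$ of the two systems and $h\in T'$, a formula true at $h$ in $T$ is true at $h$ in $T'$. The boolean cases are immediate. The temporal cases hold because every infinite path of $T'$ is a path of $T$. The case of $K_i$ holds because every node of a tree of $\mathcal I'$ occurs, with the same observation, in a tree of $\mathcal I$ containing that tree. ∎

In particular, $\mathcal I^\top\sqsubseteq\mathcal I_{pi,pr,sc}$, so to improve on both of these schemes it suffices to improve on the second.

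At the other extreme, every scheme contains a copy of each completion of $\theta$. Positive formulas are preserved in subsystems [9, Lemma 1], so every scheme $\mathcal J$ satisfies $\mathcal J\sqsubseteq\mathcal I_{ii,ir,sc}$. We say that $\mathcal J$ is *exact* on $\mathcal E$ if the two give the same answer to all queries about $\mathcal E$, for all $\theta$.

The following conventions apply to the environments we construct. A transition with no named action is available under every joint action not containing **skip**. Joint actions containing **skip** are self-loops, a *sink* has only self-loops, and there is a proposition for each observation.

## 3 A Hierarchy of Approximations

A *table* assigns a bit to each pair $(x,o)$, where $x\in V_i$ is undefined in $\theta$ and $o\in O_i(S)$. Together with $\theta$, a table $u$ determines a valuation $u[s]$ at each state $s$. Tables are just the completions of $\theta$, up to equivalence.

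In $\mathcal I_{ii,ir,sc}$ the agents keep one table forever, while in $\mathcal I_{pi,pr,sc}$ they may take a new one at every step. We interpolate by limiting how often the table can change. Counting steps is not enough for this, since a run could wait in a short loop until a change is allowed. We therefore measure progress through strongly connected components as well.

Let $C(s)$ be the strongly connected component of $s$ in the transition graph of $\mathcal E$. For a history $h=s_0\dots s_m$, put
$$w(h)=|C(s_0)\cup\dots\cup C(s_m)|,\qquad \tau(h)=|\{j<m : s_j\in C(s_m)\}| .$$
Thus $\tau(h)$ is the number of steps since $h$ entered its current component. Call $h$ a *$k$-checkpoint* if one of the following holds:

1. $m=0$;
2. $m>0$ and $\lceil w(h)/k\rceil>\lceil w(s_0\dots s_{m-1})/k\rceil$;
3. $|C(s_m)|>k$ and $k$ divides $\tau(h)$.

Let $\mathit{cp}_k(h)$ be the longest prefix of $h$, possibly $h$ itself, that is a $k$-checkpoint. The scheme $\mathcal I^k$ is given by the memory definition
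$$\mu^k_i(h)=\big(\mathit{cp}_k(h),\ O_i(\mathit{last}(h))\big).$$
Equivalently, a strategy selects a table at each checkpoint. It follows that table on *all* branches below the checkpoint, until each branch meets its next checkpoint.

**Example 1.** Consider a single agent with
$$P=\mathbf{do}\ x\to a\ [\,]\ \neg x\to b\ \mathbf{od},\qquad \kappa(x)=K\,AG\,\neg\mathit{bad}.$$
The environment $\mathcal E_k$ has states $s_1,\dots,s_{k+1}$, with $s_1$ initial, and sinks $\mathit{good}$ and $\mathit{bad}$.

- At $s_1$, action $a$ leads to $s_2$ and $b$ leads to $\mathit{good}$.
- For $2\le j\le k$, there is a transition $s_j\to s_{j+1}$.
- At $s_{k+1}$, action $a$ leads to $\mathit{good}$ and $b$ leads to $\mathit{bad}$.

The states $s_1$ and $s_{k+1}$ share an observation $o$, and all other observations are distinct.

To reach $\mathit{bad}$, a strategy must act differently at the two occurrences of $o$. It can do so in $\mathcal I^k$, because $s_1\dots s_{k+1}$ is a $k$-checkpoint. Hence $\kappa(x)$ fails at $o$, and synthesis produces an agent that declines to perform $a$ although it is safe.

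For $k'>k$, the only $k'$-checkpoint among the prefixes of $s_1\dots s_{k+1}$ is $s_1$. So $\mathit{bad}$ is unreachable in $\mathcal I^{k'}$, and synthesis yields $x=\mathbf{true}$. This even implements the knowledge-based program, which requires $x\Leftrightarrow\kappa(x)$. ∎

**Theorem 1.** *For every $k\geq1$, $\mathcal I^k$ is an approximation scheme with the following properties.*

1. $\mathcal I^\top\sqsubseteq\mathcal I_{pi,pr,sc}\sqsubseteq\mathcal I^k$.
2. *If $k$ is a proper divisor of $k'$, then $\mathcal I^k\sqsubset\mathcal I^{k'}$.*
3. *$\mathcal I^k$ is exact on every environment of span at most $k$.*

*Proof.* The value $\mu_i^k(h)$ determines the current observation, so $\mathcal I^k$ is a scheme. Its strategies are among those of $\mathcal I_{pi,pr,sc}$, so Lemma 1 gives (1).

For (2), observe that the second checkpoint condition says that the interval $[w(s_0\dots s_{m-1}),w(h))$ contains a multiple of $k$. Hence each of the three conditions for $k'$ implies the same condition for $k$. It follows that $\mathit{cp}_{k'}(h)=\mathit{cp}_{k'}(\mathit{cp}_k(h))$, so $\mu_i^k(h)$ determines $\mu_i^{k'}(h)$. Therefore $\Sigma(\mu^{k'},\theta)\subseteq\Sigma(\mu^k,\theta)$, and Lemma 1 applies. Example 1 gives strictness.

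For (3), note that $w(h)$ is at most the span, since a tour of each component met by $h$ can be inserted into $h$. If the span is at most $k$, then the only checkpoints are the one-state histories. The trees of $\mathcal I^k$ are then precisely those generated by a single table, which are the trees of $\mathcal I_{ii,ir,sc}$. ∎

Checkpoints can be recognized with little memory. The *summary* of $h$ is the triple $(\mathit{last}(h),w(h),r)$, where $r=\tau(h)\bmod k$ if the current component has more than $k$ states, and $r=0$ otherwise. A path never returns to a component that it has left. So the summary of $h$ and the state $t$ determine both the summary of $ht$ and whether $ht$ is a checkpoint.

**Lemma 2.** *Let $h_0,h_1,\dots,h_l$ be histories, each extending the previous one by a step. If none of $h_1,\dots,h_l$ is a $k$-checkpoint, then $h_0,\dots,h_l$ have at most $2k$ distinct summaries.*

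*Proof.* Consider first the histories that end in the same component as $h_0$. If this component has at most $k$ states, their summaries differ only in the state. If it is larger, there are at most $k$ such histories, by the third checkpoint condition. Either way they contribute at most $k$ summaries.

By the second condition, $w(h_l)-w(h_0)<k$. So the later components have fewer than $k$ states altogether, and each of these states contributes at most one summary. ∎

## 4 Witnesses for the Failure of Knowledge

A counterexample to $AF\phi$ needs a counterexample to $\phi$ at every step of a path, whereas a counterexample to $AG\phi$ needs only one. The *rank* of a formula counts nestings of the first kind. Literals and formulas $K_i\phi$ have rank $0$, and
$$
\begin{aligned}
\mathrm{rk}(\phi\wedge\psi)=\mathrm{rk}(\phi\vee\psi)&=\max(\mathrm{rk}\,\phi,\ \mathrm{rk}\,\psi), & \mathrm{rk}(AX\phi)&=\mathrm{rk}\,\phi,\\
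\mathrm{rk}\,A(\phi\,U\psi)&=\max(\mathrm{rk}\,\phi,\ 1+\mathrm{rk}\,\psi), & \mathrm{rk}\,A(\phi\,R\psi)&=\max(1+\mathrm{rk}\,\phi,\ \mathrm{rk}\,\psi).
\end{aligned}
$$
The *rank of a specification* is the least $d\geq1$ such that $\mathrm{rk}\,\phi\le d$ for every subformula $K_i\phi$ of every $\kappa(x)$. For instance, the condition $K_iAG(p\Rightarrow AF\,K_jq)$ gives rank 1, and $K_iAF\,AG\,p$ gives rank 2.

An *existential formula* is built from literals using $\wedge$, $\vee$, $EX$, $E(\cdot\,U\cdot)$ and $E(\cdot\,R\,\cdot)$. These are the negations of the $K$-free formulas of $\mathrm{CTLK}^+$, with negation pushed down to the propositions. Each is given the rank of its negation.

For a fixed existential formula $\chi$ and a set $\Sigma$ of strategies, the *existence problem* asks, given an initial state $s_0$, whether $\chi$ holds at the root of $T(\sigma,s_0)$ for some $\sigma\in\Sigma$.

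**Lemma 3.** *For a fixed specification of rank at most $d$, a query in $\mathcal I(\Sigma)$ can be answered in polynomial time using calls to the existence problem for $\Sigma$. The calls involve a fixed finite set of formulas of rank at most $d$, and the given environment with additional propositions.*

*Proof.* Treat the subformulas $K_i\phi$ from the inside out, so that $\phi$ may be assumed $K$-free. For each observation $o$ in turn, let a fresh proposition $p$ label the states at which $i$ observes $o$. Then $K_i\phi$ fails at $o$ iff $EF(p\wedge\neg\phi)$ holds at the root of some tree. This formula has rank $\max(1,\mathrm{rk}\,\phi)$. Once the answers for all $o$ are known, replace $K_i\phi$ by a fresh proposition recording them. ∎

Fix $\chi$, and let $Q$ be its set of subformulas. A *witness* in $T(\sigma,s_0)$ is a directed graph whose vertices are pairs $(h,q)$, with $h$ in the tree and $q\in Q$. It contains $(s_0,\chi)$, and all its vertices are reachable from this one. The edges leaving $(h,q)$ must be as follows, where $ht$ denotes one chosen child of $h$.

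| $q$ | Edges from $(h,q)$ |
|---|---|
| a literal | none, and $q$ must hold at $\mathit{last}(h)$ |
| $q_1\wedge q_2$ | to $(h,q_1)$ and $(h,q_2)$ |
| $q_1\vee q_2$ | to one of $(h,q_1)$, $(h,q_2)$ |
| $EXq_1$ | to $(ht,q_1)$ |
| $E(q_1Uq_2)$ | either to $(h,q_2)$ alone, or to both $(h,q_1)$ and $(ht,q)$ |
| $E(q_1Rq_2)$ | to $(h,q_2)$, and to one of $(h,q_1)$, $(ht,q)$ |

An edge is *local* if it keeps the history, and *forward* otherwise. A forward edge from an until formula is a *deferral*. We require finally that a witness contain no infinite path of deferrals.

**Lemma 4.** *The formula $\chi$ holds at the root of a tree iff the tree has a witness. The witness can be chosen so that the edges at $(h,q)$ depend only on $q$ and the state-labelled subtree rooted at $h$.*

*Proof.* Given a witness, induction on $q$ shows that $q$ holds at $h$ for every vertex $(h,q)$. For until and release formulas, the forward edges with label $q$ trace the required path. In the until case this path is finite, so it ends where $q_2$ holds.

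Conversely, at every pair $(h,q)$ such that $q$ holds at $h$, select edges leading to such pairs. For an until formula, follow a shortest path that fulfils it. The length of this path decreases at each deferral. Break ties by a fixed order on states and alternatives, and keep the part reachable from $(s_0,\chi)$. ∎

Our algorithms build a witness one history at a time. An *obligation* is a vertex that is either $(s_0,\chi)$ or the target of a forward edge. Given a state $s$, a valuation $v$ and a set $\Gamma\subseteq Q$, a *step for $(s,v,\Gamma)$* is a selection of edges, according to the table, for the formulas in $\Gamma$ and those reached from them by local edges. Its forward edges lead to states of $\mathit{post}(s,v)$. We write $\Gamma_t$ for the set of formulas that it sends to the state $t$. There are at most $(n+2)^{|Q|}$ steps for each triple.

To exclude infinite deferral we use the breakpoint method of Miyano and Hayashi [17]. Let $Y_0,Y_1,\dots$ be finite sets of obligations, where each until obligation in $Y_j$ is deferred to at most one member of $Y_{j+1}$. The *marking rule* defines subsets $B_j\subseteq Y_j$, starting from $B_0=\emptyset$:

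- If $B_j=\emptyset$, then $B_{j+1}$ consists of all until obligations in $Y_{j+1}$.
- Otherwise, $B_{j+1}$ consists of the members of $Y_{j+1}$ to which members of $B_j$ are deferred.

**Lemma 5.** *There is no infinite chain of deferrals through the sets $Y_j$ iff $B_j=\emptyset$ for infinitely many $j$.*

*Proof.* If some $B_j$ is empty after an infinite chain has begun, the chain is marked from stage $j+1$ on, so no later set is empty. Conversely, suppose that $B_j\neq\emptyset$ for all $j\ge m$. Then one of the finitely many members of $B_m$ has a chain that never ends. ∎

## 5 Complexity of Model Checking in the Hierarchy

There are exponentially many tables, and the whole environment may be reachable from a checkpoint before another is met. The reason for tractability is that a suitably chosen witness consults only $O(k^d)$ entries of each table.

We use two published results. First, finite Büchi games can be solved in polynomial time, and the winner has a positional winning strategy (see [7]). Second, call $\mathcal U\subseteq\{0,1\}^N$ *$z$-universal* if every assignment to at most $z$ coordinates extends to a member of $\mathcal U$. Naor, Schulman and Srinivasan [18] construct such a set deterministically in time $2^zz^{O(\log z)}N^{O(1)}$. (If $N\le z$, take all vectors.)

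**Theorem 2.** *Fix a specification of rank at most $d$, with any number of agents. Given $\mathcal E$ and $k$, queries in $\mathcal I^k$ can be answered deterministically in time $2^{O(k^d)}|\mathcal E|^{O(1)}$. The implied constants depend only on the specification.*

*Proof.* By Lemma 3, it suffices to solve the existence problem for a fixed $\chi$ of rank at most $d$. All $k\ge n$ give the same checkpoints, so assume $k\le n$. There are then at most $n^3$ summaries.

*The game.* For a set $\mathcal U$ of tables, we define a game $G(\mathcal U)$ between Builder and Challenger. A position is a tuple $(c,u,\Gamma,B)$, where $c$ is a summary, $u\in\mathcal U\cup\{\bot\}$ and $B\subseteq\Gamma\subseteq Q$. The value $\bot$ signals a checkpoint. Play starts at the summary of $s_0$, with $u=\bot$, $\Gamma=\{\chi\}$ and $B=\emptyset$. If $s$ is the state in $c$, a round proceeds as follows.

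1. If $u=\bot$, Builder replaces it by a table from $\mathcal U$.
2. Builder selects a step for $(s,u[s],\Gamma)$, and loses if there is none.
3. Challenger selects a state $t$ with $\Gamma_t\neq\emptyset$, and loses if there is none.
4. The summary is updated by $t$, the set $\Gamma$ becomes $\Gamma_t$, and $B$ is updated by the marking rule. The table is reset to $\bot$ if a checkpoint has been reached.

Builder wins an infinite play if $B$ is empty infinitely often.

Let $\mathcal A$ be the set of all tables. We claim that Builder wins $G(\mathcal A)$ iff the existence problem has a positive answer. Given a strategy of $\mathcal I^k$ with a witness, she plays the tables of the strategy and the steps of the witness. She wins by Lemma 5.

Conversely, fix a winning strategy for Builder. A play that follows it is determined by the history that Challenger traces. So it assigns one step to each history reached, and one table to each checkpoint reached. Assign arbitrary tables to the other checkpoints. The tables define a strategy of $\mathcal I^k$, and by Lemma 5 the steps form a witness in its tree. Lemma 4 now gives the claim.

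*Few states are visited between checkpoints.* Suppose that Builder wins $G(\mathcal A)$, and let $f$ be a positional winning strategy. Let $p$ be a checkpoint position reachable under $f$. Let $Z_p$ consist of $p$ and the positions reachable from it under $f$ without entering a checkpoint position. We show that $|Z_p|=O(k^d)$.

Form a graph $H$ on the pairs $(p',q)$ such that $p'\in Z_p$ and the step chosen by $f$ at $p'$ treats $q$. Its edges are those of the chosen steps. A forward edge to the state $t$ leads to the position that results when Challenger selects $t$, and is omitted if that position is a checkpoint. By induction along plays, every vertex of $H$ is reachable from one of the at most $|Q|$ vertices at $p$. Every position in $Z_p$ occurs in a vertex, since its set $\Gamma$ is nonempty.

A path of $H$ follows a segment of a play with no new checkpoint. The table is constant on this segment, so by Lemma 2 the path meets at most
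$$L=1+2k\cdot4^{|Q|}$$
distinct positions.

Let $N(q)$ be the largest number of vertices reachable from a vertex with label $q$, counting that vertex. For a literal, $N(q)\le1$. For a conjunction or disjunction, $N(q)\le1+N(q_1)+N(q_2)$. Also $N(EXq_1)\le1+N(q_1)$.

Now let $q=E(q_1Uq_2)$. A vertex labelled $q$ has at most one successor labelled $q$, and no proper subformula leads back to $q$. So the reachable vertices labelled $q$ lie on a single path, possibly ending in a cycle, and there are at most $L$ of them. A vertex that takes the alternative $q_2$ ends this path. The same reasoning applies to release, with $q_1$ and $q_2$ exchanged. Hence
$$
\begin{aligned}
N(E(q_1Uq_2))&\le L\,(1+N(q_1))+N(q_2),\\
N(E(q_1Rq_2))&\le L\,(1+N(q_2))+N(q_1).
\end{aligned}
$$
The factor $L$ occurs exactly where the definition of rank adds one. By induction, $N(q)=O(L^{\mathrm{rk}\,q})$. Thus $|Z_p|\le Dk^d$ for an integer $D$ depending only on $\chi$.

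*Few tables are needed.* A table is a bit vector of length at most $|V|n$. Let $\mathcal U$ be a $z$-universal set of tables, where $z=|V|Dk^d$. If Builder wins $G(\mathcal U)$, she clearly wins $G(\mathcal A)$.

For the converse, take $f$ as above, and let $u_p$ be the table that it selects at $p$. The valuations $u_p[s]$ at the states occurring in $Z_p$ depend on at most $z$ entries. So some $u'_p\in\mathcal U$ gives the same valuations at all these states. In $G(\mathcal U)$, Builder simulates a play of $f$, announcing $u'_p$ in place of $u_p$ and choosing the same steps. These steps are legal, and the two plays differ only in their tables. She therefore wins.

It remains to construct $\mathcal U$ and solve $G(\mathcal U)$. This game has at most $n^3(|\mathcal U|+1)4^{|Q|}$ positions, with at most $|\mathcal U|(n+2)^{|Q|}$ choices for Builder at each. Both tasks take time $2^{O(k^d)}|\mathcal E|^{O(1)}$. ∎

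We next show that the exponent $k^d$ is unavoidable, even for schemes defined in a quite different way. By the sparsification lemma [10], ETH implies that there is $\delta>0$ for which satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

**Lemma 6.** *For each $d\ge1$ there is a single-agent specification of rank $d$ with the following property. From a 3-CNF formula $F$ with $m$ clauses, one can compute in polynomial time an environment of span at most $d\lceil m^{1/d}\rceil+4$ in which a fixed query holds in $\mathcal I_{ii,ir,sc}$ iff $F$ is unsatisfiable. The agent observes the whole state of this environment.*

*Proof.* Use the template of Example 1. Put $\ell=\lceil m^{1/d}\rceil$, and index the clauses by $\{1,\dots,\ell\}^d$, with repetitions if necessary. The states are:

- the sequences over $\{1,\dots,\ell\}$ of length at most $d$, those of length $j$ being labelled $l_j$;
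- the literals of $F$, labelled $\mathit{pos}$ or $\mathit{neg}$ according to their sign;
- a separate state for each variable of $F$;
- two sinks, labelled $\mathit{one}$ and $\mathit{zero}$.

The empty sequence is the initial state. A sequence $\alpha$ of length less than $d$ has a transition to $\alpha1$. A sequence $\alpha j$ has a transition to $\alpha j'$, where $j'=\min(j+1,\ell)$. A sequence of length $d$ has transitions to the literals of its clause, and each literal has a transition to its variable. At a variable, $a$ leads to $\mathit{one}$ and $b$ leads to $\mathit{zero}$.

A path meets at most $\ell$ sequences of each positive length and at most four other states. This gives the bound on the span.

Define
$$
\begin{aligned}
\xi_{d+1}&=(\mathit{pos}\wedge EX\,EX\,\mathit{one})\vee(\mathit{neg}\wedge EX\,EX\,\mathit{zero}),\\
\xi_j&=EG(l_j\wedge EX\,\xi_{j+1})\qquad(1\le j\le d),
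\end{aligned}
$$
and let $\kappa(x)=K\neg EX\xi_1$, with the negation pushed inwards. This specification has rank $d$.

A table induces an assignment to the variables of $F$, and every assignment arises in this way. Under a table, $\xi_{d+1}$ holds exactly at the true literals. If $\alpha$ has length $j-1$, the only path from $\alpha1$ that stays within $l_j$ visits $\alpha1,\dots,\alpha\ell$. By downward induction on $j$, the formula $\xi_j$ holds at $\alpha1$ iff all clauses whose index extends $\alpha$ are satisfied.

So $EX\xi_1$ holds at the root iff the assignment satisfies $F$. The initial observation occurs only at the root, so $\kappa(x)$ holds at that observation iff $F$ is unsatisfiable. ∎

**Theorem 3.** *Assume ETH. For each $d\geq1$, the rank $d$ specification of Lemma 6 has the following properties.*

1. *Its queries in $\mathcal I^k$ cannot be answered in time $2^{o(k^d)}|\mathcal E|^{O(1)}$.*
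2. *Suppose $k(n)^d/\log n\to\infty$. No approximation scheme whose queries for this specification are in PTIME is exact on all environments whose span is at most $k(n)$, where $n$ is the number of states.*

*Proof.* For (1), apply such an algorithm to the environment of Lemma 6, with $k=d\lceil m^{1/d}\rceil+4$. By Theorem 1(3), it decides satisfiability. Since $k^d=O(m)$, it does so in time $2^{o(m)}$.

For (2), suppose that such a scheme exists, and fix $\varepsilon>0$. For large $m$, pad the environment of Lemma 6 with unreachable sinks until it has $n=\lceil2^{\varepsilon m}\rceil$ states. This changes neither the span nor the answer in $\mathcal I_{ii,ir,sc}$.

Since $k(n)^d/m\to\infty$, the span is at most $k(n)$ for all sufficiently large $m$, and the scheme then decides satisfiability. Building the environment and answering the query takes time $O(n^c)$, with $c$ independent of $\varepsilon$. Taking $\varepsilon<\delta/c$ contradicts ETH. ∎

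The level $k$ may be chosen as a function of the specification and the environment. The result is still an approximation scheme, since the choice does not involve $\theta$.

**Corollary 1.**

1. *For any integer $c\geq1$, use level $k=\max(2,\,c\lceil(\log n)^{1/d}\rceil)$ on specifications of rank $d$. This scheme has PTIME environment complexity, is strictly more precise than $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$, and is exact up to span $k$. Under ETH, no PTIME scheme is exact up to span $\omega((\log n)^{1/d})$ on all specifications of rank $d$.*
2. *Let the level be a function $k(n)$ independent of the specification and computable in time polynomial in $n$. The environment complexity is in PTIME if $k(n)\le(\log n)^{o(1)}$. Under ETH, it is not in PTIME if $k(n)\ge(\log n)^\varepsilon$ for some $\varepsilon>0$ and all large $n$.*

*Proof.* In both PTIME claims we have $k^d=O(\log n)$ for each fixed $d$, so Theorem 2 applies. The claims about precision and exactness follow from Theorem 1 and the environment $\mathcal E_1$ of Example 1. The negative claims follow from Theorem 3(2), taking $d>1/\varepsilon$ in the second. ∎

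## 6 Complexity of the Intractable Approximations

We return to the three schemes shown coNP-hard in [9].

**Theorem 4.** *The following hold for environment complexity.*

1. *$\mathcal I_{ii,ir,sc}$ and $\mathcal I_{pi,ir,sc}$ are coNP-complete. Hardness holds for one agent and rank 1.*
2. *For specifications of rank 1 and any number of agents, $\mathcal I_{ii,pr,sc}$ is in PTIME.*
3. *For one agent, $\mathcal I_{ii,pr,sc}$ is PSPACE-complete. Hardness holds at rank 2.*
4. *For two or more agents, $\mathcal I_{ii,pr,sc}$ is $\Pi^1_1$-complete under computable reductions. Hardness holds at rank 2.*

The lower bounds extend to more agents and higher ranks by adding idle agents and valid conjuncts. The upper bounds in (1) and (4) rest on the fact that few strategies are needed to refute a query, even when knowledge operators are nested.

**Lemma 7.** *A query about $\kappa(x)$ fails in $\mathcal I(\Sigma)$ iff it fails in $\mathcal I(\Sigma_0)$ for some $\Sigma_0\subseteq\Sigma$ with $|\Sigma_0|\le|\kappa(x)|\,n$.*

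*Proof.* Failure in $\mathcal I(\Sigma_0)$ implies failure in $\mathcal I(\Sigma)$ by Lemma 1. For the converse, consider each subformula $K_i\phi$ and each observation at which it fails in $\mathcal I(\Sigma)$. Put into $\Sigma_0$ one strategy having a node with that observation at which $\phi$ fails. By induction, every subformula has the same value in both systems at every node of $\mathcal I(\Sigma_0)$. The chosen node therefore still refutes the query. ∎

**Proof of Theorem 4(1).** Strategies of these two schemes depend only on the current state, so they have descriptions of polynomial size. To refute a query, guess $\Sigma_0$ and perform ordinary CTLK model checking on the reachable part of $S\times\Sigma_0$. Hardness is known from [9]. At rank 1 it follows from Lemma 6, since the two schemes coincide when the whole state is observed. ∎

**Proof of Theorem 4(2).** By Lemma 3, it suffices to solve the existence problem for $\chi$ of rank at most 1. The *depth* of a witness vertex is the length of its history. We first show that a witness has boundedly many vertices at each depth.

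Let $W(q)$ be the supremum of the number of vertices of one depth that are reachable from a vertex labelled $q$. If $q$ has rank 0, then at most $|q|$ vertices are reachable, and they lie within the next $|q|$ depths, counting the current one.

In $E(q_1Uq_2)$, the formula $q_1$ has rank 0. The path of deferrals has at most one vertex at each depth, and it takes the alternative $q_2$ at most once. So
$$W(E(q_1Uq_2))\le1+|q_1|^2+W(q_2).$$
The same bound holds for release, with $q_1$ and $q_2$ exchanged. For the other operators, $W(q)$ is at most one plus the sum of its values on the immediate subformulas. Hence $W(\chi)$ is bounded by a constant $W$ independent of the environment.

A *profile* describes the histories of one depth. It consists of a list of at most $W$ entries $(s,\Gamma,B)$, with $s\in S$ and $B\subseteq\Gamma\subseteq Q$, together with an equivalence relation $\approx_i$ on the entries for each agent $i$. The initial profile has the single entry $(s_0,\{\chi\},\emptyset)$. A successor profile is obtained as follows.

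1. For each entry, choose a valuation agreeing with $\theta$ at its state, so that $\approx_i$-related entries agree on $V_i$.
2. Choose a step for each entry under its valuation.
3. Create a new entry $(e,t)$, with state $t$ and formulas $\Gamma_t$, for each old entry $e$ and each $t$ such that the step at $e$ has $\Gamma_t\neq\emptyset$. At most $W$ entries may result.
4. Put $(e,t)\approx_i(e',t')$ iff $e\approx_ie'$ and $O_i(t)=O_i(t')$. Apply the marking rule to the obligations of all entries together.

The empty profile is its own successor. The graph of profiles has polynomial size and can be built in polynomial time.

Along a path from the initial profile, entries represent distinct histories, and $\approx_i$ is equality of their observation sequences for $i$. By Lemma 5, a strategy with a witness gives an infinite path on which infinitely many profiles have no marks.

Conversely, along such a path, the valuations chosen for $V_i$ define a partial function of the observation sequences of $i$. Extend it to all observation sequences in agreement with $\theta$. This is possible because each $\theta(x)$ is local. The result is a strategy of $\mathcal I_{ii,pr,sc}$, and the chosen steps form a witness in its tree.

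It therefore suffices to search for a reachable cycle through an unmarked profile, which takes polynomial time. ∎

At higher ranks a witness can have unbounded width. For a single agent one can merge the obligations that share an observation sequence, but this gives a game of exponential size. The key to the next proof is that this game can be solved by a recursion of polynomial depth.

**Proof of Theorem 4(3).** *Upper bound.* We again solve the existence problem. Consider a game with positions $(Y,B)$, where $B\subseteq Y\subseteq S\times Q$, the set $Y$ is nonempty, and all its states have the same observation. Play starts at $(\{(s_0,\chi)\},\emptyset)$.

Builder chooses one valuation $v$ agreeing with $\theta$ at this observation. For each state $s$ occurring in $Y$, she also chooses a step for $(s,v,\{q:(s,q)\in Y\})$. Let $Y_o$ be the set of targets $(t,q)$ of the forward edges with $O(t)=o$. Challenger chooses a nonempty $Y_o$, and $B$ is updated by the marking rule. A player who cannot move loses, and Builder wins an infinite play if $B$ is empty infinitely often.

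A winning strategy for Builder assigns a valuation to each observation sequence reached, and so extends to a strategy of $\mathcal I_{ii,pr,sc}$. To obtain a witness, use at each history the step selected for its observation sequence and last state, and keep the reachable part. An infinite path of deferrals would project to an infinite chain in a play, contrary to Lemma 5.

Conversely, suppose that the tree of some strategy satisfies $\chi$. There is only one agent, so the subtree at a history depends only on its observation sequence and last state. By Lemma 4, there is a witness whose edges depend only on these data and the formula. Builder can play these edges. An infinite chain of deferrals in a play would lift to the witness, so she wins.

To solve the game, order $Q$ linearly so that each formula comes after its proper subformulas. The *measure* of $(Y,B)$ is $(q,j)$, where $q$ is the greatest formula occurring in $Y$ and $j$ is the number of pairs in which it occurs. Measures are ordered lexicographically, and there are at most $|Q|n$ of them.

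No move produces a formula greater than $q$. A forward edge with target formula $q$ can only come from one of the $j$ pairs that already carry $q$, and each of these has at most one forward edge. So the sets $Y_o$ together contain at most $j$ occurrences of $q$. Consequently, *no outcome of a move has a larger measure, and at most one has the same measure*.

Suppose that the winner can be computed at all positions of smaller measure. Call a move *safe* if all its outcomes of smaller measure are winning for Builder. Form a graph on the positions of the current measure and an extra vertex $\mathit{goal}$. Each safe move gives an edge to its outcome of the current measure, or to $\mathit{goal}$ if it has none.

Builder wins from a position iff, in this graph, she can reach $\mathit{goal}$ or a cycle through a position with $B=\emptyset$. Indeed, she can follow such a path, and any deviation by Challenger leads to a position that she wins. Conversely, a winning strategy makes only safe moves, and the play in which Challenger preserves the measure for as long as possible supplies such a path.

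Vertices and moves have descriptions of polynomial size. By Savitch's theorem, the condition can be tested in polynomial space, apart from the recursive calls that test safety. The recursion has depth at most $|Q|n$, so the total space is polynomial.

*Lower bound.* It is PSPACE-complete to decide whether deterministic finite automata $D_1,\dots,D_m$ over $\{a,b\}$ accept a common word [14]. Use the template
$$\mathbf{do}\ \ x\wedge y\to a\ [\,]\ x\wedge\neg y\to b\ [\,]\ \neg x\to c\ \ \mathbf{od}.$$
The environment has a path $e_1\to\dots\to e_m\to\mathit{end}$, where $e_1$ is initial, the states $e_j$ are labelled $\mathit{spine}$, and $\mathit{end}$ is a sink. From $e_j$, a separate path of $m-j+1$ transitions leads to the initial state of a copy of $D_j$. Thus every automaton is entered at time $m$.

Inside $D_j$, the actions $a$ and $b$ follow the automaton. Action $c$ leads to a sink $\mathit{ok}$ from accepting states, and to another sink from the remaining states. The state $e_1$ has observation $o$, and all other states share a second observation. Put
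$$\chi=E\big((\mathit{spine}\wedge EX(\neg\mathit{spine}\wedge EF\,\mathit{ok}))\ U\ \mathit{end}\big),$$
and let $\kappa(x)=K\neg\chi$ and $\kappa(y)=K\,\mathbf{true}$. The specification has rank 2.

In the tree of any strategy, the action depends only on the time. The formula $\chi$ holds at the root iff the actions from time $m$ on begin with a word accepted by every $D_j$, followed by $c$. So $\kappa(x)$ fails at $o$ iff there is a common word. Since PSPACE is closed under complement, this proves hardness. ∎

**Proof of Theorem 4(4).** *Upper bound.* A finite tuple $\Sigma_0$ of strategies can be coded by a set of natural numbers. Membership of its strategies in $\Sigma(\mu,\theta)$ is an arithmetical property of the code.

The truth of a fixed formula at a node of $\mathcal I(\Sigma_0)$ is also arithmetical in the code. Knowledge operators quantify over nodes, and $EX$ and existential until quantify over finite paths. The trees are finitely branching, so by König's lemma an existential release formula holds iff there are arbitrarily long finite paths that do not violate it. By Lemma 7, failure of a query is therefore $\Sigma^1_1$.

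*Lower bound.* We use the following theorem of Harel [8]. Given a finite set of tiles with horizontal and vertical compatibility relations, and a tile $t_0$, it is $\Sigma^1_1$-complete to decide whether $\mathbb N\times\mathbb N$ has a tiling in which infinitely many rows begin with $t_0$.

Encode the tiles by blocks of bits of a common positive length. Agent $i\in\{1,2\}$ has the template $\mathbf{do}\ x_i\to 1\ [\,]\ \neg x_i\to0\ \mathbf{od}$, so it emits one bit at each step.

The environment has an initial state $s_0$ and a state $s_1$, both labelled $\mathit{spine}$. Both agents observe $\mathit{init}$ at $s_0$ and $\mathit{wait}$ at $s_1$. Each of these two states has transitions to $s_1$ and to the initial states of two deterministic finite monitors, $M_H$ and $M_V$. The monitors read the joint actions and never re-enter their initial states. Both agents observe $\mathit{go}$ at all monitor states, except that agent 2 observes $\mathit{wait}$ at the initial state of $M_V$.

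- $M_H$ checks that the agents emit the same bits, that each completed block encodes a tile, and that consecutive tiles are horizontally compatible. Its states are labelled $\mathit{hor}$, apart from a sink entered upon a violation. The state reached on completing a first block that encodes $t_0$ is also labelled $\mathit{hit}$, and is not visited at any other time.
- $M_V$ discards the first bit of agent 2. It checks that, for each $j$, the $j$-th blocks of the two resulting streams encode vertically compatible tiles, with the tile of agent 1 below. Its states are labelled $\mathit{ver}$, apart from a sink entered upon a violation.

The two streams read by $M_V$ are offset by only one step, so finitely many states suffice. Put
$$\chi=EG\big(\mathit{spine}\wedge EX\,EG\,\mathit{hor}\wedge EX\,EG\,\mathit{ver}\wedge EF\,\mathit{hit}\big),$$
and let $\kappa(x_1)=K_1\neg\chi$ and $\kappa(x_2)=K_2\mathbf{true}$. The specification has rank 2.

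Given a strategy, let $\rho_i^m$ be the infinite bit string whose $j$-th bit, for $j\geq1$, is the action of agent $i$ after observing $\mathit{init}\cdot\mathit{wait}^m\cdot\mathit{go}^j$. Every family of strings $\rho_i^m$ arises from some strategy.

If a run leaves the spine after the history $s_0s_1^m$, then $M_H$ compares $\rho_1^m$ with $\rho_2^m$, while $M_V$ compares $\rho_1^m$ with $\rho_2^{m+1}$. So $\chi$ holds at the root iff the following hold for every $m$:

1. $\rho_1^m=\rho_2^m$, and this string encodes a horizontally compatible row;
2. row $m$ is vertically compatible with row $m+1$;
3. some row $m'\ge m$ begins with $t_0$.

These conditions describe precisely a tiling of the required kind. Hence $\kappa(x_1)$ holds at $\mathit{init}$ iff there is no such tiling. ∎

## 7 Related Work

The closest work is that of Huang and van der Meyden [9]. The ordered semantics, approximation schemes, memory definitions and the nine original schemes are theirs. So is the idea of obtaining hardness by forcing a strategy to repeat a choice on several branches. Their PTIME bound for $\mathcal I_{pi,pr,sc}$ draws on module checking [16], and the game in Theorem 2 follows the same automata-theoretic approach.

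Kupferman and Vardi [15] show that module checking with incomplete information has EXPTIME-complete program complexity for full CTL. There, leaving all transitions enabled is a permitted behaviour, so universal formulas reduce to ordinary model checking. Substitution consistency removes this behaviour, which is why positive formulas can be hard in Theorem 4.

Undecidability for several agents with imperfect information goes back to Peterson and Reif [20] and Pnueli and Rosner [21]. See also [4], and Janin [12] for high undecidability. Starting two agents at staggered times and comparing their outputs is a device from this literature. Those results concern objectives required of all outcomes of a strategy, whereas Theorem 4(4) uses one fixed existential formula.

Checkpoints resemble periodic sharing in decentralized control [19], and the recurring common knowledge of the state studied by Berwanger and Mathew [2]. In those works, the recurrence of shared information is a property of the system. Here it is introduced as a relaxation of an arbitrary system. Other approximations have been developed for strategic ability under imperfect information [11] and for the interpretation of knowledge-based programs [13].

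Our witnesses are a form of the tree-like counterexamples of Clarke, Jha, Lu and Veith [3]. Using a small family of assignments to cover an unknown small structure comes from colour coding [1] and its derandomization [18]. What makes this method applicable here is the $O(k^d)$ bound on the part of a positional strategy between checkpoints, which holds although the witness itself may be infinite.

## 8 Conclusion

For fixed $\mathrm{CTLK}^+$ specifications and explicit environments, the two PTIME schemes selected in [9] lie below an infinite chain of strictly more precise PTIME schemes. On each environment this chain becomes exact at a finite level. Under ETH, its worst-case trade-off between time and span is optimal among all schemes, up to a constant factor in the span. The rank that governs this trade-off also separates a tractable case of $\mathcal I_{ii,pr,sc}$ from its PSPACE-complete and undecidable cases.

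Several questions remain. Our optimality result concerns span, and other structural parameters may favour other schemes. Our comparisons of precision concern queries under the same partial substitution. When synthesis has several stages, different early answers lead to different later queries, and it would be useful to know when the final implementations remain comparable. Finally, the game of Theorem 2 adds to the environment only two counters, a table index and a bounded amount of information about the formula, which makes a symbolic implementation a natural next step.
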